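\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\TLC}[1]{#1^{\mathrm{TLC}}}
\newcommand{\CS}[1]{#1^{\mathrm{CS}}}
\newcommand{\ch}{\widehat{c}}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof}. Given in Appendix~\ref{#1}.\par\medskip}

\title{A Short Proof of the Paradox of Telecommuting and Staggered Work Hours in the Bottleneck Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the paradox found by Sakai, Akamatsu, and Satsukawa in a corridor city with identical workers and piecewise linear schedule delay costs: adding staggered work hours (SWH) to telecommuting (TLC) can raise the total commuting cost while leaving utility unchanged. The proof uses neither the system optimum nor the queue replacement principle. With the outermost land rent set to zero, utility equals the remote wage in every equilibrium with some telecommuting. If office work is worth an uncongested trip and the innermost location is sufficiently populous, a count of the traffic at one bottleneck shows that SWH strictly raises the total commuting cost. We also give an exact criterion for the paradox in a class of equilibria with several congested bottlenecks, and we replace the original numerical example, whose cost ranking reverses on recalculation.

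\medskip\noindent
\textit{Keywords:} bottleneck model; corridor network; telecommuting; staggered work hours; induced demand
\end{abstract}

\section{Introduction}
\subsection{Background and Purpose}
Telecommuting (TLC) takes trips out of the morning peak, and staggered work hours (SWH) spread the remaining trips over a longer period. One might therefore expect a city that uses both to have lower commuting costs than a city that uses TLC alone. \citet{SAS}, hereafter SAS, examined this expectation in a corridor where workers decide where to live, how often to go to the office, and when to travel.\footnote{All numbering and numerical values quoted from SAS refer to the arXiv version.} Their main result (Theorem~4) concerns cities in which some workers telecommute, and it has two parts: (i) adding SWH to TLC does not change the equilibrium utility, and (ii) it may increase the total commuting cost.

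SAS reach this theorem by solving the whole model. They split an infinite-dimensional linear program into one problem per bottleneck and solve each of them (Lemmas~3.1--3.3). They then turn the optimal tolls into equilibrium queues by the queue replacement principle (QRP; Propositions~3.1 and~3.2) and determine the spatial pattern of office and remote work (Lemma~4.1 and Proposition~4.1). Part (i) is read from the solution, and part (ii) rests on a numerical example.

The purpose of this study is to prove the theorem directly from the equilibrium conditions. For part (i), every worker can secure the remote wage by living on rent-free land, and a worker who chooses to telecommute receives no more than that. For part (ii), suppose that the location next to the central business district (CBD) has more residents than can profitably commute. The cost of a trip then rises until these residents are indifferent between office and remote work. SWH leaves this indifference level unchanged but lengthens the period in which a trip at that cost is possible. More trips are made, each as costly as before.

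\subsection{Related Literature and Contributions}
The bottleneck model goes back to \citet{Vickrey}, and \citet{ADL} analyzed it with elastic demand. The queue profile that we use, and the calculation of demand as capacity times the length of the peak, are standard in this literature. That an uncongested alternative fixes the cost of a congested road, so that new traffic absorbs any improvement, is the Pigou--Knight--Downs paradox \citep[see][]{AS}. Here remote work is the alternative. It also fixes the utility level, as the outside option does in the open city of \citet{Wheaton}. \citet{GV} found a different adverse effect of teleworking at a single bottleneck, which works through scheduling preferences.

For corridors, \citet{AWH} expressed the equilibrium conditions in terms of the arrival time at the destination, and \citet{Fu} derived an equilibrium with nested arrival windows from the system optimum. SAS added the choices of location, office attendance, and work start time. More recently, \citet{SAS26} treated continuously distributed preferred arrival times, again through a linear program and the QRP. We know of no earlier proof of the paradox other than that of SAS.

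The model and the paradox are due to SAS, and the economic mechanism is classical. This study contributes the following:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We prove the theorem in about one page (Appendices~\ref{prf:count}--\ref{prf:main}). Part (i) is obtained for every equilibrium with some telecommuting, without the slope condition or the assumption on optimal tolls that SAS impose. Part (ii) is obtained for every corridor that satisfies two explicit inequalities, whichever equilibria are selected.
\item As a supplement, we consider closed-form equilibria with several congested bottlenecks. Under the slope condition, and for a stagger small enough not to move the boundary of the commuting area, the paradox occurs exactly when the boundary location supplies more than half of the commuters.
\item We recalculate the numerical example of SAS and find that its closed-form equilibria do not exhibit the paradox. We give an example on the same capacities that does, and in which the office work zone expands as they describe.
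\end{itemize}

Section~2 states the model. Sections~3 and~4 extract what is needed from the short- and long-term conditions, respectively. Section~5 compares the two scenarios, and Section~6 concludes.

\section{Model}
This section restates the model of SAS in terms of the total flow from each location. Appendix~\ref{app:notation} relates this notation to theirs.

\subsection{Network and Workers}
Locations $i=1,\dots,I$ are numbered outward from the CBD. Link $i$ leads from location $i$ toward the CBD. It has a free-flow time $f_i>0$ and a point-queue bottleneck of capacity $\mu_i$, where $\mu_1>\dots>\mu_I>0$. Location $i$ has $A_i>0$ unit lots. As in the solution of SAS, the population equals the number of lots, so $A_i$ workers live at $i$.

Workers are identical. Each chooses a location and an office work ratio $h\in[0,1]$, and earns $\theta^O$ per office day and $\theta^R<\theta^O$ per remote day. The value of time is one. The wage premium net of free-flow travel is
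\begin{equation}
b_i\equiv\theta^O-\theta^R-\sum_{j\le i}f_j,\qquad\text{so that}\quad b_1>b_2>\dots>b_I .
\end{equation}

A commuter also chooses one of $K$ work start times $t_k$ and a CBD arrival time $t\in\mathbb{R}$.\footnote{A bounded assignment period that contains the arrival windows below serves equally well.} Scenario (TLC) has $K=1$. The combined scheme (CS) has $K=2$ and $t_2-t_1=d>0$. As in the welfare analysis of SAS, the schedule delay cost is piecewise linear. With the best start time, it is
\begin{equation}
\ch(t)\equiv\min_{k}\ \max\{\beta(t_k-t),\ \gamma(t-t_k)\},\qquad 0<\beta<1,\quad\gamma>0 .
\end{equation}
For $c\ge0$, let $L_K(c)$ be the total length of the set $\{\ch<c\}$. The set $\{\ch\le c\}$ has the same length. With $\delta\equiv\beta\gamma/(\beta+\gamma)$, each start time contributes an interval of length $c/\delta$, and for $K=2$ the two intervals are offset by $d$. Hence
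\begin{equation}\label{eq:L}
L_1(c)=c/\delta,\qquad L_2(c)=c/\delta+\min\{d,\ c/\delta\}.
\end{equation}

\subsection{Short-term Model}
Let $X_i\in[0,A_i]$ be the daily number of commuters from $i$, that is, the total of $h$ over its residents. Let $y_i(t)\ge0$ be their arrival rate at the CBD. A commuter who reaches the CBD at time $t$ waits $w_i(t)\ge0$ at bottleneck $i$, where $w_i$ is continuous and piecewise differentiable. We write $W_i\equiv\sum_{j\le i}w_j$, with $W_0\equiv0$. The cost of a trip from $i$, apart from free-flow time, is
\begin{equation}\label{eq:lambda}
\lambda_i\equiv\min_t\,\{\ch(t)+W_i(t)\},\qquad\text{so that}\quad 0\le\lambda_1\le\dots\le\lambda_I .
\end{equation}
The conservation, queueing, and time choice conditions are, for every $i$ and almost every $t$,
\begin{align}
&\int y_i(t)\,\mathrm{d}t=X_i,\label{eq:cons}\\
&\sum_{j\ge i}y_j(t)\le\mu_i\bigl(1-\dot W_{i-1}(t)\bigr),\quad\text{with equality if }w_i(t)>0,\label{eq:queue}\\
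&\ch(t)+W_i(t)=\lambda_i\quad\text{if }y_i(t)>0.\label{eq:time}
\end{align}
The delays must also satisfy the consistency condition $\dot W_i<1$.

\subsection{Long-term Model}
Land rents satisfy $r_i\ge0$ and, following SAS, $r_I=0$. The daily utility from location $i$ and ratio $h$ is
\begin{equation}
U_i(h)\equiv\theta^R+h\,(b_i-\lambda_i)-r_i .
\end{equation}
The equilibrium utility $\rho$ satisfies
\begin{equation}\label{eq:long}
U_i(h)\le\rho\quad\text{for all }(i,h),\quad\text{with equality if }(i,h)\text{ is chosen.}
\end{equation}
Location $i$ is an \emph{office work zone} if $X_i=A_i$, a \emph{remote work zone} if $X_i=0$, and a \emph{mixed zone} otherwise.

\subsection{Integrated Equilibrium}
\begin{definition}[Integrated equilibrium]
An equilibrium consists of workers' choices, flows, delays, rents, and a utility level that meet all of the short- and long-term conditions above. Its total commuting cost is $TC\equiv\sum_i\lambda_iX_i$.
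\end{definition}

\section{Short-term Equilibrium}
The theorem needs only one fact about traffic, and it concerns the bottleneck next to the CBD. Residents of location~1 arrive only when the schedule delay cost is at most $\lambda_1$. Whenever that cost is below $\lambda_1$, the bottleneck must have a queue and so runs at capacity. Integrating over time gives two bounds.

\begin{lemma}\label{lem:count}
Every equilibrium satisfies
\[
X_1\ \le\ \mu_1L_K(\lambda_1)\ \le\ \sum_{i}X_i .
\]
\end{lemma}
\seeproof{prf:count}

\section{Long-term Equilibrium}
This section determines the utility level and then the commuting demand in a city whose first location is populous. Because $U_i$ is affine in $h$ with slope $b_i-\lambda_i$, condition \eqref{eq:long} gives
\begin{equation}\label{eq:threshold}
\lambda_i<b_i\ \Rightarrow\ X_i=A_i,\qquad\qquad\lambda_i>b_i\ \Rightarrow\ X_i=0 .
\end{equation}

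\begin{lemma}\label{lem:utility}
In every equilibrium in which some location is not an office work zone, $\rho=\theta^R$.
\end{lemma}
\seeproof{prf:utility}

SAS obtain this value by evaluating their closed-form solution at the outermost location. The lemma shows that the solution is not needed for this purpose. Next, combining \eqref{eq:threshold} with Lemma~\ref{lem:count} fixes both the cost and the number of trips when $A_1$ is large.

\begin{proposition}\label{pro:first}
Suppose that $b_1>0$ and $A_1>\mu_1L_K(b_1)$. Then an equilibrium exists, and every equilibrium satisfies
\[
\lambda_1=b_1,\qquad X_1=\mu_1L_K(b_1),\qquad X_i=0\quad(i\ge2).
\]
\end{proposition}
\seeproof{prf:first}

\section{Welfare Comparison}
We now compare scenarios (TLC) and (CS). Section~\ref{sec:main} states the paradox. Section~\ref{sec:several} is a supplement, and the theorem does not depend on it.

\subsection{Combined Scheme vs.\ Telecommuting}\label{sec:main}
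\begin{theorem}\label{thm:main}
(i) Take any equilibrium of (TLC) and any equilibrium of (CS), each having a location that is not an office work zone. Then
\[
\CS{\rho}=\TLC{\rho}=\theta^R .
\]
(ii) The total commuting cost can be higher under (CS) than under (TLC). Specifically, suppose that $b_1>0$ and $A_1>\mu_1L_2(b_1)$. Then both scenarios have equilibria, part (i) applies to all of them, and for any choice of the two equilibria
\[
\CS{TC}-\TLC{TC}=\mu_1b_1\min\{d,\ b_1/\delta\}>0 .
\]
\end{theorem}
\seeproof{prf:main}

Theorem~\ref{thm:main} contains Theorem~4 of SAS. The hypothesis of part (i) is the standing restriction of their Section~5. The inequalities in part (ii) can be met by choosing only the wages and $A_1$, so they are compatible with the slope condition of SAS. If in addition $\delta d<b_1$, the commuters in the constructed equilibria use one bottleneck, which has a queue throughout a single arrival interval. This is the pattern required by their Assumption~3.1, since the queue at a single bottleneck equals the optimal toll.

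The increase need not be small. When $\delta d\ge b_1$, the formula in part (ii) says that SWH doubles the total commuting cost.

\subsection{Paradox with Several Congested Bottlenecks}\label{sec:several}
The paradox is not confined to cities in which only location~1 commutes. To show this, we use the nested solution of \citet{Fu} and SAS. The formulas are theirs; we verify them by substitution. In this subsection we assume the slope condition, which SAS impose with strict inequality:
\begin{equation}\label{eq:slope}
(1+\gamma)\,\mu_{i+1}\le\mu_i\qquad(i<I).
\end{equation}

\begin{proposition}\label{pro:closed}
Suppose that \eqref{eq:slope} holds and that, for some $n\le I$, the numbers $0<\lambda_1<\dots<\lambda_n=b_n$ satisfy
\[
A_i=(\mu_i-\mu_{i+1})L_K(\lambda_i)\quad(i<n),\qquad A_n\ge\mu_nL_K(b_n).
\]
Then there is an equilibrium with these trip costs and with $\rho=\theta^R$, in which $X_i=A_i$ for $i<n$, $X_n=\mu_nL_K(b_n)$, and $X_i=0$ for $i>n$.
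\end{proposition}
\seeproof{prf:closed}

We call this the \emph{closed-form equilibrium with boundary $n$}. If SWH does not move the boundary, it lowers the trip cost at the inner locations and adds trips at location $n$. The two effects can be compared exactly.

\begin{proposition}\label{pro:half}
Suppose that \eqref{eq:slope} holds and that (TLC) has a closed-form equilibrium with boundary $n$. Let $d$ be small enough that $2\delta d\le\TLC{\lambda}_1$ and $\TLC{X}_n+\mu_nd\le A_n$. Then (CS) also has a closed-form equilibrium with boundary $n$, and these two equilibria satisfy
\[
\CS{TC}-\TLC{TC}=\delta d\,\Bigl(\TLC{X}_n-\sum_{i<n}A_i\Bigr).
\]
\end{proposition}
\seeproof{prf:half}

Under these hypotheses, the paradox occurs if and only if location $n$ supplies more than half of the commuters in (TLC). This makes precise the remark of SAS that a small office work zone favors the paradox. Appendix~\ref{app:example} gives a case in which the boundary moves outward and the paradox still occurs.

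\section{Conclusions}
This study proved the paradox of SAS without solving the general corridor problem. The equality of utilities follows from the availability of remote work on rent-free land. The possibility of a higher total commuting cost follows from a traffic count at the first bottleneck.

We have not rederived the other results of SAS, which include the optimal tolls and the comparisons with scenarios that lack TLC. Our argument also relies on identical workers and a fixed remote wage. If the remote wage varied across workers, commuting demand would no longer be perfectly elastic at the margin, and it would be useful to know how much of the paradox remains.

\appendix
\section{Correspondence of Notation}\label{app:notation}
SAS use the populations $Q_i(h)$ and the flows $q_{i,k}(h,t)$, indexed by location, start time, and office work ratio. Our variables are
\[
X_i=\int hQ_i(h)\,\mathrm{d}h,\qquad y_i(t)=\sum_k\int h\,q_{i,k}(h,t)\,\mathrm{d}h,
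\]
where $Q_i$ may have point masses. Their $\dot\sigma_i$ and $\dot\tau_i$ are our $1-\dot W_{i-1}$ and $1-\dot W_i$. The per-trip cost $\lambda_i(h)$ in their equilibrium conditions equals our $\lambda_i$ if $(i,h)$ is chosen. Otherwise it is at most $\lambda_i$, and raising it to $\lambda_i$ violates none of their conditions. Thus each of their equilibria gives one of ours, with the same $\rho$ and $TC$.

Conversely, for the equilibria constructed here, put $q_{i,k}(h,t)=Q_i(h)y_i(t)/X_i$ for one start time $k$ that attains $\ch(t)$, and zero for the other start time. If $X_i=0$, the residents of $i$ make no trips and can be nominally assigned to any times that attain the minimum in \eqref{eq:lambda}. This recovers an equilibrium in the variables of SAS.

\section{Proof of Theorems and Lemmas}
Appendices~\ref{prf:count}--\ref{prf:main} form the complete proof of Theorem~\ref{thm:main}. We write $x^+\equiv\max\{x,0\}$.

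\subsection{Proof of Lemma~\ref{lem:count}}\label{prf:count}
By \eqref{eq:queue}, $y_1\le\mu_1$, and by \eqref{eq:time}, $y_1=0$ outside $\{\ch\le\lambda_1\}$. Integration gives the first inequality. On $\{\ch<\lambda_1\}$, \eqref{eq:lambda} gives $w_1\ge\lambda_1-\ch>0$, so $\sum_iy_i=\mu_1$ there by \eqref{eq:queue}. Integration gives the second inequality. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:utility}}\label{prf:utility}
Since $r_I=0$, we have $\rho\ge U_I(0)=\theta^R$. Take $i$ with $X_i<A_i$. Then $\lambda_i\ge b_i$ by \eqref{eq:threshold}, so any ratio $h$ chosen at $i$ gives $\rho=U_i(h)\le\theta^R-r_i\le\theta^R$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro:first}}\label{prf:first}
Consider any equilibrium. If $\lambda_1<b_1$, then \eqref{eq:threshold} and Lemma~\ref{lem:count} give $A_1=X_1\le\mu_1L_K(b_1)$, contrary to the hypothesis. Hence $\lambda_1\ge b_1>0$. For $i\ge2$ it follows that $\lambda_i\ge\lambda_1\ge b_1>b_i$, so $X_i=0$. Lemma~\ref{lem:count} now gives $X_1=\mu_1L_K(\lambda_1)>0$, and \eqref{eq:threshold} gives $\lambda_1\le b_1$. This proves the stated values.

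For existence, set $w_1=(b_1-\ch)^+$, and let $y_1=\mu_1$ on $\{\ch<b_1\}$ and $y_1=0$ elsewhere. Set all other delays and flows, and all rents, to zero. Residents of location~1 choose $h=\mu_1L_K(b_1)/A_1<1$, and all others choose $h=0$. Then \eqref{eq:cons} holds. Since $\dot W_i=\dot w_1\le\beta<1$, the consistency condition holds, and so does \eqref{eq:queue} for $i\ge2$. For $i=1$, \eqref{eq:queue} holds by construction. Since $\ch+W_i=\max\{\ch,b_1\}$, every $\lambda_i$ equals $b_1$, and \eqref{eq:time} holds. Finally, $U_i(h)=\theta^R+h(b_i-b_1)\le\theta^R$, with equality if $i=1$ or $h=0$. This is \eqref{eq:long} with $\rho=\theta^R$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}
Part (i) is Lemma~\ref{lem:utility} applied to each scenario. For part (ii), $L_1\le L_2$, so Proposition~\ref{pro:first} applies for both $K=1$ and $K=2$. Equilibria therefore exist, and each has $X_1<A_1$ and $TC=\mu_1b_1L_K(b_1)$. Subtracting and using \eqref{eq:L} gives the formula. \hfill$\square$

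\subsection{Proof of Proposition~\ref{pro:closed}}\label{prf:closed}
Put $\lambda_0=0$, $\lambda_i=b_n$ for $i>n$, and $W_i=(\lambda_i-\ch)^+$ for all $i$. Put $m_i=\mu_i$ for $i\le n$ and $m_{n+1}=0$. For $i\le n$, define
\[
y_i=m_i(1-\dot W_{i-1})-m_{i+1}(1-\dot W_i)\quad\text{on }\{\ch<\lambda_i\},
\]
and let all flows be zero otherwise. We ignore the finitely many times at which $\ch$ has a kink or equals some $\lambda_i$.

\emph{Signs and time choice.} We have $w_i=W_i-W_{i-1}\ge0$ and $-\gamma\le\dot W_i\le\beta<1$. For $i\le n$, the flow is $y_i=(m_i-m_{i+1})(1-\dot W_i)>0$ on $\{\ch<\lambda_{i-1}\}$. On $\{\lambda_{i-1}<\ch<\lambda_i\}$ it satisfies $y_i\ge m_i-(1+\gamma)m_{i+1}\ge0$ by \eqref{eq:slope}. The identity $\ch+W_i=\max\{\ch,\lambda_i\}$ gives \eqref{eq:lambda} and \eqref{eq:time}.

\emph{Queueing.} If $\ch(t)>\lambda_n$, there are no flows or queues. Otherwise, let $p$ be the least index with $\ch(t)<\lambda_p$. For $p\le i\le n$, the sum $\sum_{j\ge i}y_j$ telescopes to $\mu_i(1-\dot W_{i-1})$. For $i<p$, the sum equals $\mu_p<\mu_i$, while $w_i=0$ and $\dot W_{i-1}=0$. For $i>n$, both the sum and $w_i$ are zero. Thus \eqref{eq:queue} holds.

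\emph{Conservation.} The functions $W_{i-1}$ and $W_i$ are continuous and piecewise linear, and they vanish outside the bounded set $\{\ch<\lambda_i\}$. Their derivatives therefore integrate to zero over this set. Hence $\int y_i\,\mathrm{d}t=(m_i-m_{i+1})L_K(\lambda_i)$ for $i\le n$, which is the stated $X_i$.

\emph{Long-term choice.} Let the residents of $i$ choose $h=X_i/A_i$, and set $r_i=(b_i-\lambda_i)^+$. The slope $b_i-\lambda_i$ is positive for $i<n$, zero for $i=n$, and negative for $i>n$. So $r_I=0$, each chosen ratio maximizes $U_i$, and every maximum equals $\theta^R$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro:half}}\label{prf:half}
For $i<n$, put $\CS{\lambda}_i=\TLC{\lambda}_i-\delta d$. These numbers are increasing, at least $\delta d$, and less than $b_n$. By \eqref{eq:L}, $L_2(\CS{\lambda}_i)=L_1(\TLC{\lambda}_i)$ and $\mu_nL_2(b_n)=\TLC{X}_n+\mu_nd\le A_n$. Proposition~\ref{pro:closed} therefore applies to (CS), and
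\[
\CS{TC}-\TLC{TC}=b_n\mu_nd-\delta d\sum_{i<n}A_i .
\]
Substituting $\mu_nb_n=\delta\TLC{X}_n$ gives the claim. \hfill$\square$

\section{Example of the Paradox}\label{app:example}
Both data sets below use the following values from Appendix~C of SAS:
\[
\mu=(70,40,10),\quad\beta=0.3,\quad\gamma=0.6,\quad\theta^O=40,\quad\theta^R=30,\quad d=20 .
\]
Condition \eqref{eq:slope} holds strictly, $\delta=0.2$, $L_1(c)=5c$, and $L_2(c)=5c+\min\{20,5c\}$. The remaining parameters are
\begin{align*}
&\text{new data:} &&A=(1260,1890,700), &&f=(0.5,0.5,0.2), &&b=(9.5,9,8.8);\\
&\text{SAS data:} &&A=(750,1500,700), &&f=(1.5,1,1), &&b=(8.5,7.5,6.5).
\end{align*}
Each row of Table~\ref{tab:example} can be checked by substitution in Proposition~\ref{pro:closed}.

\begin{table}[ht]
\centering
\caption{Closed-form Equilibria for the Two Data Sets.}\label{tab:example}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|l|r|c|}
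\hline
Data & Scenario & $n$ & $(\lambda_1,\dots,\lambda_n)$ & $(X_1,X_2,X_3)$ & $TC$ & $\rho$\\
\hline\hline
New & TLC & 2 & $(8.4,\ 9)$ & $(1260,\ 1800,\ 0)$ & $26784.0$ & $30$\\
New & CS & 3 & $(4.4,\ 8.6,\ 8.8)$ & $(1260,\ 1890,\ 640)$ & $27430.0$ & $30$\\
\hline
SAS & TLC & 2 & $(5,\ 7.5)$ & $(750,\ 1500,\ 0)$ & $15000.0$ & $30$\\
SAS & CS & 3 & $(2.5,\ 6,\ 6.5)$ & $(750,\ 1500,\ 525)$ & $14287.5$ & $30$\\
\hline
\end{tabular}
\end{table}

With the new data, SWH turns location~2 from a mixed zone into an office work zone, and location~3 from a remote work zone into a mixed zone. The total commuting cost rises by $646$, and utility is unchanged. Every trip cost exceeds $\delta d=4$, so each arrival window is an interval, as SAS assume.

With the data of SAS, the total commuting cost falls. They report $12187.5$ for (TLC) and $13162.5$ for (CS), and the discrepancy has two sources. First, their (TLC) value $X_2=1125$ uses the capacity $\mu_2-\mu_3=30$. Nobody commutes from location~3 in that scenario, so the full capacity $\mu_2=40$ is available, as their Lemma~3.1 also specifies. Second, their (CS) value $\lambda_1=1$ uses $L_2(c)=c/\delta+d$, which holds only for $c\ge\delta d$. These corrections affect the example only: the statement of their theorem is true, by Theorem~\ref{thm:main}.

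\end{document}
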